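\documentclass[10pt,conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Eavg}{\overline{\mathbb{E}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}

\begin{document}

\title{A Short Convergence Proof for Federated Learning with Arbitrary
Device Selection Using Gradient Telescoping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Device scheduling for federated learning (FL) is guided by bounds that relate
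selection probabilities to the speed of training. Perazzone, Wang, Ji, and Chan
proved such a bound for smooth non-convex losses, arbitrary selection
probabilities, and any learning rate. Their proof passes through an estimate of
client drift, the distance between the local and global models. In this paper,
we give a shorter proof in which client drift never appears. Telescoping the
gradients along each local trajectory gives an exact identity with two terms,
and each term is bounded in one step. Under the same assumptions, we obtain the
original bound multiplied by $2/3$, and we show that this factor cannot be
lowered to $3/5$. For bounded stochastic gradients, the same identity removes
one of the three terms of the known bound.
\end{abstract}

\section{Introduction}
In federated learning (FL), devices run stochastic gradient descent (SGD) on
their own data and an aggregator periodically combines the
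results~\cite{mcmahan}. A wireless network can serve only some devices in each
round, so a scheduler needs to know how its choices affect convergence. The main
convergence theorem of Perazzone, Wang, Ji, and
Chan~\cite[Theorem~1]{perazzone} answers this question. It assumes only smooth
losses and unbiased stochastic gradients, and it allows every device a different
selection probability in every round.

The obstacle in proving it is that devices evaluate gradients at their local
models, whereas progress is measured at the global model. The proof
in~\cite{perazzone} handles this in stages. It isolates the squared norm of the
aggregate gradient error, splits it among the clients, converts each part into a
squared distance between models, and splits that distance among the local steps.

In this paper, we show that these stages are unnecessary. A client's gradient
error is exactly the sum of the changes in its gradient over single SGD steps.
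The error enters the analysis through an inner product, which is linear, so the
sums over clients and steps can be taken outside at no cost. Each remaining term
concerns one SGD step and is controlled directly by smoothness. This observation
yields three results:
\begin{enumerate}
\item A self-contained proof of~\cite[Theorem~1]{perazzone} that consists of one
identity and two estimates. It has no drift bound, and it uses Jensen's
inequality once instead of four times.
\item An improvement of the whole bound by the factor $2/3$, which is close to
the best possible.
\item A version of~\cite[Corollary~1]{perazzone} without the term that is
quadratic in the learning rate.
\end{enumerate}

Section~\ref{sec:related} reviews earlier analyses and
Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:conv} states the
results and compares the two proofs, and Section~\ref{sec:sched} returns to
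scheduling. The proofs are in the Appendix.

\section{Related Works}\label{sec:related}
The closest work is~\cite{perazzone}, to which the algorithm below and the form
of the bound are due. Its proof is the only earlier one that we know at this
level of generality. It follows a common pattern, in which a descent inequality
is combined with a mean-square bound on client drift. A compact example of that
pattern is given by Yu, Yang, and Zhu~\cite[Lemma~1 and Theorem~1]{yu}, for full
participation, bounded second moments, and a restricted learning rate. Drift
bounds are also central in~\cite{scaffold} and in the recent analysis of uniform
sampling under a general variance condition in~\cite[Lemma~6]{abc}.

Non-uniform participation is studied further in~\cite{wangji,geng} and in the
journal version~\cite{journal} of~\cite{perazzone}. The last of these obtains a
linear speedup in the number of clients, which we do not address. Both
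\cite{geng} and~\cite{journal} assume bounded gradient noise, bounded gradient
divergence, and a small learning rate, so their theorems do not contain the one
considered here.

Our tools are classical. The descent argument, averaged uniformly over the
iterations, is the standard one for non-convex SGD~\cite{ghadimi}. Bertsekas and
Tsitsiklis~\cite{bertsekas} treat a cycle of inner steps as a single gradient
step with an error. Expanding a stale gradient into one-step differences is
familiar from asynchronous optimization; see, e.g.,~\cite{liu}. Our contribution
is to apply this expansion in the setting of~\cite{perazzone} before any norm is
taken, where it replaces the drift analysis and improves the result.

\section{Problem Formulation}\label{sec:problem}
We keep the notation of~\cite{perazzone}. Client $n\in\{1,\dots,N\}$ holds a
differentiable loss $f_n:\mathbb{R}^d\to\mathbb{R}$, not necessarily convex, and
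the goal is to minimize
\begin{equation}
f(\x):=\frac1N\sum_{n=1}^N f_n(\x),
\qquad f^*:=\inf_{\x}f(\x)>-\infty .
\end{equation}
Algorithm~\ref{alg:fedavg} starts from a fixed $\x_0$ and runs for $T$ rounds,
each with $I$ local steps at learning rate $\gamma>0$. A stochastic gradient of
$f_n$ at $\y$ is written $\g_n(\y)$. The indicator $\ind_n^t$ equals one when
client $n$ is selected in round $t$, which happens with a prescribed probability
$q_n^t\in(0,1]$. Local iterates are defined for all clients, although only the
selected clients need to compute them.

\begin{algorithm}[h]
\caption{FedAvg with client sampling~\cite{perazzone}}
\label{alg:fedavg}
\For{$t=0,\dots,T-1$}{
  \For{$n=1,\dots,N$}{
    $\y^n_{t,0}\leftarrow\x_t$\;
    \For{$i=0,\dots,I-1$}{
      $\y^n_{t,i+1}\leftarrow\y^n_{t,i}-\gamma\g_n(\y^n_{t,i})$\;
    }
  }
  $\x_{t+1}\leftarrow\x_t+\frac1N\sum_{n=1}^N
     \frac{\ind_n^t}{q_n^t}(\y^n_{t,I}-\x_t)$\;
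}
\end{algorithm}

\section{Convergence Analysis}\label{sec:conv}
As in~\cite{perazzone}, the indicator $\ind_n^t$ is independent of the
collection formed by $\x_t$ and the stochastic gradients of round $t$. That paper
also takes the indicators of different clients to be independent, which we do
not need. The two remaining hypotheses are unchanged.

\begin{assumption}[$L$-smoothness]\label{as:smooth}
There is an $L>0$ such that, for all $n$, $\x$, and $\y$,
\begin{equation}
\norm{\nabla f_n(\x)-\nabla f_n(\y)}\le L\norm{\x-\y}.
\end{equation}
\end{assumption}

\begin{assumption}[Unbiased stochastic gradients]\label{as:unbiased}
For all $t$, $n$, and $i$,
\begin{equation}
\E\big[\g_n(\y^n_{t,i})\,\big|\,\y^n_{t,i},\x_t\big]=\nabla f_n(\y^n_{t,i}).
\end{equation}
\end{assumption}

We have made the conditioning explicit, exactly as it is used in step~(a)
of~\cite[Appendix~A]{perazzone}. It holds whenever each step calls an unbiased
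gradient oracle with a fresh sample.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:smooth} and~\ref{as:unbiased}, for every $\gamma>0$,
the iterates of Algorithm~\ref{alg:fedavg} obey
\begin{equation}\label{eq:main}
\frac1T\sum_{t=0}^{T-1}\E\norm{\nabla f(\x_t)}^2\le\frac23\,(B_1+B_2+B_3),
\end{equation}
where
\begin{align*}
B_1&:=\frac{2(f(\x_0)-f^*)}{\gamma TI},\\
B_2&:=\frac{\gamma^2L^2(I-1)}{TIN}\sum_{t=0}^{T-1}\sum_{n=1}^N
      \sum_{i=0}^{I-1}\sum_{j=0}^{i-1}\E\norm{\g_n(\y^n_{t,j})}^2,\\
B_3&:=\frac{\gamma L}{TN}\sum_{t=0}^{T-1}\sum_{n=1}^N\frac1{q_n^t}
      \sum_{i=0}^{I-1}\E\norm{\g_n(\y^n_{t,i})}^2 .
\end{align*}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Theorem~1 of~\cite{perazzone} is~\eqref{eq:main} with $1$ in place of $2/3$, so
it follows at once. A uniform moment bound gives a simpler statement.

\begin{assumption}[Bounded stochastic gradients]\label{as:bounded}
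There is a $G>0$ such that $\E\norm{\g_n(\y^n_{t,i})}^2\le G^2$ for all $t$,
$n$, and $i$.
\end{assumption}

\begin{corollary}\label{cor:bounded}
Let $Q:=\frac1{TN}\sum_{t=0}^{T-1}\sum_{n=1}^N 1/q_n^t$. Under
Assumptions~\ref{as:smooth}--\ref{as:bounded}, for every $\gamma>0$,
\begin{equation}\label{eq:bounded}
\frac1T\sum_{t=0}^{T-1}\E\norm{\nabla f(\x_t)}^2
\le\frac{f(\x_0)-f^*}{\gamma TI}+\gamma LIG^2Q .
\end{equation}
\end{corollary}
\begin{proof}
One estimate in the proof of Theorem~\ref{thm:main} changes; see
Appendix~\ref{app:cor}.
\end{proof}

The bound in~\cite[Corollary~1]{perazzone} has the same last term, a first term
twice as large, and the additional term $\gamma^2L^2(I-1)^2G^2$.

\subsection{Comparison of the Proofs}
Table~\ref{tab:steps} lists every inequality applied in the two proofs, apart
from $f(\x_T)\ge f^*$. The saving in the second row is bookkeeping, since we
average over clients and local steps together. The savings in the last two rows
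come from the method. Neither the squared gradient error nor the drift
$\norm{\x_t-\y^n_{t,i}}^2$ is ever formed, and smoothness is applied only between
consecutive iterates. The factor $2/3$ takes no extra work. It appears because a
local step has on average $(I-1)/2$ predecessors in its round.

\begin{table}[h]
\centering
\caption{Number of applications of each inequality.}
\label{tab:steps}
\begin{tabular}{lcc}
\toprule
Inequality & \cite{perazzone} & This paper\\
\midrule
Descent inequality for $f$ & 1 & 1\\
Jensen, for the size of the global step & 2 & 1\\
Young (Peter--Paul) & 1 & 1\\
Lipschitz bound for $\nabla f_n$ & 1 & 1\\
Jensen, for the aggregate gradient error & 1 & 0\\
Jensen, for the client drift & 1 & 0\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Tightness of the Bound}
Take $d=N=T=L=1$, $q_1^0=1$, $f(x)=x^2/2$, $x_0=1$, exact gradients, and
$\gamma=s/I$ for a fixed $s>0$ and $I>s$. The left side of~\eqref{eq:main} is
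$1$, and the $j$th local gradient is $(1-\gamma)^j$. Hence $B_1=1/s$, and summing
geometric series gives
\[
B_3=\frac{1-(1-\gamma)^{2I}}{2-\gamma},\qquad
B_2=\frac{I-1}{I}\cdot\frac{s-B_3}{2-\gamma}.
\]
As $I\to\infty$, we have $B_3\to b:=(1-e^{-2s})/2<1/2$ and $B_2\to(s-b)/2$.

For $s=\sqrt2$, the sum $B_1+B_2+B_3$ tends to $\sqrt2+b/2<\sqrt2+1/4<5/3$. Thus
\eqref{eq:main} is false with $3/5$ in place of $2/3$. For $s=2$, the sum
$B_1+B_3$ tends to $1/2+b<1$. Thus $B_2$ cannot be deleted from the general
bound, even with the original factor $1$.

\section{Implications for the Scheduling Policy}\label{sec:sched}
The scheduler of~\cite{perazzone} trades the long-run value of $Q$ against
communication time. In~\eqref{eq:bounded}, the selection probabilities still
enter only through $Q$, and with the same coefficient. The improved bound
therefore leads to the same scheduling problem, whose solution is a separate
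question that we do not revisit. Since only the marginal probabilities $q_n^t$
matter, the bound also covers correlated selection rules, such as those that
admit a fixed number of devices per round.

\section{Conclusions and Future Works}
We reproved the convergence theorem of Perazzone, Wang, Ji, and Chan by
telescoping gradients along the local trajectories. This removes the client
drift estimate from the argument and strengthens both the theorem and its
corollary. The best universal factor in~\eqref{eq:main} lies in $(3/5,2/3]$, and
we have not determined it. It would also be useful to know whether the same
identity shortens the analyses that establish linear speedup.

\appendix

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\textbf{Preliminaries.}
We use Jensen's inequality for $\norm{\cdot}^2$, Young's inequality
$2\ip{\ba,\bd}\le\norm{\ba}^2/\rho+\rho\norm{\bd}^2$ for $\rho>0$, and the descent
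inequality
\begin{equation}\label{eq:descent}
f(\y)\le f(\x)+\ip{\nabla f(\x),\y-\x}+\tfrac L2\norm{\y-\x}^2,
\end{equation}
which follows by integrating the $L$-Lipschitz map $\nabla f$ along a segment.
We may assume $B_3<\infty$. All stochastic gradients and iterates are then
square integrable, so by smoothness every expectation below is finite.

Let $\Eavg:=\frac1{TNI}\sum_{t=0}^{T-1}\sum_{n=1}^N\sum_{i=0}^{I-1}\E$ denote
expectation averaged over rounds, clients, and local steps. Suppressing indices,
put
\begin{align*}
\ba&:=\nabla f(\x_t), &
\g_j&:=\g_n(\y^n_{t,j}),\\
\bv&:=\frac{\ind_n^t}{q_n^t}\,\g_i, &
\bd_j&:=\nabla f_n(\y^n_{t,j})-\nabla f_n(\y^n_{t,j+1}).
\end{align*}
Independence gives $\E\norm{\bv}^2=\E\norm{\g_i}^2/q_n^t$, so
\[
B_2=\gamma^2L^2(I-1)\,\Eavg\sum_{j<i}\norm{\g_j}^2,\qquad
B_3=\gamma IL\,\Eavg\norm{\bv}^2 .
\]

\textbf{The identity.}
Since $\y^n_{t,0}=\x_t$, telescoping gives
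\[
\nabla f_n(\x_t)=\nabla f_n(\y^n_{t,i})+\sum_{j<i}\bd_j .
\]
Take the inner product with $\ba$ and apply $\Eavg$. On the left,
$\nabla f_n(\x_t)$ averages over $n$ to $\ba$. On the right,
Assumption~\ref{as:unbiased} and the independence of $\ind_n^t$ give
$\E\ip{\ba,\nabla f_n(\y^n_{t,i})}=\E\ip{\ba,\g_i}=\E\ip{\ba,\bv}$. Therefore
\begin{equation}\label{eq:identity}
\Eavg\norm{\ba}^2=\Eavg\ip{\ba,\bv}+\Eavg\sum_{j<i}\ip{\ba,\bd_j}.
\end{equation}

\textbf{The first term.}
The global update is $\x_{t+1}=\x_t-\gamma I\bar\bv$, where $\bar\bv$ is the
average of $\bv$ over $(n,i)$. By~\eqref{eq:descent},
\[
2\ip{\ba,\bar\bv}\le\frac{2\big(f(\x_t)-f(\x_{t+1})\big)}{\gamma I}
+\gamma IL\norm{\bar\bv}^2 .
\]
Apply $\Eavg$. The function values telescope, with $f(\x_T)\ge f^*$, and
$\Eavg\norm{\bar\bv}^2\le\Eavg\norm{\bv}^2$ by Jensen's inequality. As $\ba$ does
not depend on $(n,i)$, we obtain
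\begin{equation}\label{eq:first}
2\,\Eavg\ip{\ba,\bv}\le B_1+B_3 .
\end{equation}

\textbf{The second term.}
Assumption~\ref{as:smooth} gives $\norm{\bd_j}\le\gamma L\norm{\g_j}$. A term with
$j<i$ occurs only when $I\ge2$, and then Young's inequality gives
\[
2\ip{\ba,\bd_j}\le\frac{\norm{\ba}^2}{I-1}+\gamma^2L^2(I-1)\norm{\g_j}^2 .
\]
There are $i$ such terms, and $i$ has average $(I-1)/2$, so
\begin{equation}\label{eq:second}
2\,\Eavg\sum_{j<i}\ip{\ba,\bd_j}\le\tfrac12\,\Eavg\norm{\ba}^2+B_2 .
\end{equation}

Substituting \eqref{eq:first} and~\eqref{eq:second} into~\eqref{eq:identity}
yields $\frac32\Eavg\norm{\ba}^2\le B_1+B_2+B_3$, which
is~\eqref{eq:main}.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:bounded}}\label{app:cor}
Assumption~\ref{as:unbiased} with $i=0$ gives
$\ba=\frac1N\sum_n\E[\g_0\mid\x_t]$, so $\E\norm{\ba}^2\le G^2$ by Jensen's
inequality. By the Cauchy--Schwarz inequality,
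$\E\ip{\ba,\bd_j}\le\gamma L\,\E[\norm{\ba}\norm{\g_j}]\le\gamma LG^2$. Since
$Q\ge1$, we can replace~\eqref{eq:second} by
\[
2\,\Eavg\sum_{j<i}\ip{\ba,\bd_j}\le\gamma L(I-1)G^2\le\gamma LIG^2Q .
\]
Also $B_3\le\gamma LIG^2Q$. Now \eqref{eq:identity} and~\eqref{eq:first} give
$2\,\Eavg\norm{\ba}^2\le B_1+2\gamma LIG^2Q$, which
is~\eqref{eq:bounded}.\hfill$\square$

\end{document}
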